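# Sharp conditions on the controlling parameters of multi-step prox-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-step regularization method of Kaplan and Tichatschke applies inexact proximal steps to a sequence of approximations of a convex variational problem. It leaves level $i$ as soon as a step has length at most $\delta_i$. Let $\omega_i$ be the sum of the errors in the feasible set, the functional and the proximal steps on that level. Under the approximation hypotheses of these authors, consider the runs that have finite inner loops and remain in the ball on which the data are approximated. We prove that all such runs converge weakly, for all problems of the class, if and only if
$$\sum_i\big(\omega_i+\omega_i^2/\delta_i^2\big)<\infty .$$
The earlier conditions required summable square roots of the data errors and $\delta_i\ge c\sqrt{\omega_i}$. Necessity holds already in $\mathbb R^5$. Convergence is strong if the bilinear form satisfies a Gårding inequality. The result is applied to contact and friction problems on polygons with $H^2$-regular solutions.

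*Keywords:* prox-regularization, ill-posed variational inequalities, stopping rules, finite element methods, contact problems

*MSC 2020:* 65K10, 65K15, 49J40, 90C25, 74M15

## 1. Introduction

The proximal point method goes back to Martinet [17] and Rockafellar [19]. Its diagonal versions, in which the data may change after every step, were studied by Alart/Lemaire [1], Bahraoui/Lemaire [4], Alvarez/Carrasco/Pichard [2] and, in continuous time, by Attouch/Cabot/Czarnecki [3]. Summability of the perturbations along the iteration is a standard route to convergence in this theory. Semidefinite proximal terms are treated, for a fixed problem, by Bredies/Chenchene/Lorenz/Naldi [5] and Li/Rockafellar/Sun [16]. Le/Mordukhovich/Théra [15] admit non-summable errors and obtain approximate solutions by Tikhonov regularization.

Kaplan/Tichatschke [11], [12] proposed to keep a discretization for as long as the proximal steps on it are long. In their *multi-step regularization* (MSR-method) the problem $\min\{J(u):u\in K\}$ is replaced on level $i$ by $\min\{J_i(u):u\in K_i\}$. Proximal steps are made on this level until one of them has length at most $\delta_i$, and the number of steps is denoted by $s(i)$. Extensions to monotone operators are given in [13] and, for one step per level, in [14].

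Let $\varphi_i$, $\sigma_i$ and $\varepsilon_i$ bound the errors in the feasible set, the functional and the proximal steps, and put $\omega_i=\varphi_i+\sigma_i+\varepsilon_i$. The main theorem of [12] (Theorem 2.5 there) establishes convergence under conditions which imply
$$\sum_i\big(\sqrt{\varphi_i}+\sqrt{\sigma_i}+\varepsilon_i\big)<\infty,\qquad \delta_i\ge c\sqrt{\omega_i}.$$
The second condition prevents the user from solving a discrete problem to anything near the accuracy of the discretization. Results on diagonal methods do not by themselves remove it. They lead to the requirement $\sum s(i)\omega_i<\infty$, in which $s(i)$ is unknown and depends on the errors.

The purpose of this paper is to determine the admissible parameters exactly. They are those for which
$$\sum_{i=1}^\infty\Big(\omega_i+\frac{\omega_i^2}{\delta_i^2}\Big)<\infty. \tag{1.1}$$
More precisely, under the approximation hypotheses of [12], condition (1.1) implies weak convergence of every run with finite inner loops that stays in the ball where the data are approximated. An explicit bound on a series of the same form guarantees these two properties of the run. If (1.1) fails, there is a problem in $\mathbb R^5$ with a run that has both properties and diverges. No monotonicity of the parameter sequences is assumed.

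For instance, if $\varphi_i,\sigma_i,\varepsilon_i$ are of order $i^{-\alpha}$ and $\delta_i$ is of order $i^{-\tau}$, then [12] needs $\alpha>2$ and $\tau\le\alpha/2$. The exact range is $\alpha>1$, $\tau<\alpha-\frac12$. We know of no earlier necessary condition for the MSR-method, and of no earlier sufficient condition for this class that allows $\delta_i=o(\sqrt{\omega_i})$.

The sufficiency proof treats a whole level at once and yields $\sum\delta_i^2(s(i)-1)^2<\infty$. It uses an idea from the rate estimates of Brézis/Lions [6] and Güler [9] for the exact method, namely to sum the Fejér inequalities against a decreasing energy. The necessity proof shows that the bound on $s(i)$ is attained, and that the errors of all these steps can push in one direction.

Section 2 contains the convergence theorem and Section 3 its converse. Section 4 treats the two elasticity problems of [12].

## 2. The MSR-scheme and its convergence

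Let $Y$ and $H$ be real Hilbert spaces and let $K\subset Y$ be closed and convex. We study the problem
$$\min\{J(u):u\in K\},\qquad J(u)=\tfrac12a(u,u)+j(u)-\langle f,u\rangle, \tag{2.1}$$
with $f\in Y'$. Its solution set $U^\star$ is supposed to be nonempty and its optimal value $J^\star$ finite. For closed convex sets $K_i$ and functionals $j_i$ put
$$F_i(u)=\tfrac12a(u,u)+j_i(u)-\langle f,u\rangle\quad(u\in K_i),\qquad F_i(u)=+\infty\quad(u\notin K_i).$$

**Assumption 2.1.**

(i) The functionals $j,j_i:Y\to\mathbb R\cup\{+\infty\}$ are convex and lower semicontinuous, and $F_i\not\equiv+\infty$.

(ii) The bilinear forms $a,b$ are continuous and symmetric, and $0\le b(u,u)\le a(u,u)$.

(iii) The operator $\mathcal P:Y\to H$ is linear and bounded. With $p(u)=\|\mathcal Pu\|_H$ there is $\beta>0$ such that
$$|u|^2:=\tfrac12b(u,u)+p(u)^2\ge\beta\|u\|_Y^2\qquad(u\in Y).$$

Thus $|\cdot|$ is an equivalent Hilbert norm and $p\le|\cdot|$. We write $S_r=\{u:|u|\le r\}$. The assumption covers the three variants in [12]: the basic one ($\mathcal P=I$), regularization on the kernel, and weak regularization.

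### 2.1. Description of the scheme

Let $u^{1,0}\in Y$, $\delta_i>0$ and $\varepsilon_i\ge0$ be given. On level $i$, for $s=1,2,\dots$, choose $u^{i,s}$ such that
$$|u^{i,s}-\bar u^{i,s}|\le\tfrac12\varepsilon_i,\qquad \bar u^{i,s}=\arg\min_u\{F_i(u)+p(u-u^{i,s-1})^2\}. \tag{2.2}$$
The minimizer exists and is unique by strong convexity. Let $s(i)$ be the first $s$ with
$$p(u^{i,s}-u^{i,s-1})\le\delta_i, \tag{2.3}$$
and start the next level from $u^{i+1,0}=u^{i,s(i)}$. A run is called *complete* if every $s(i)$ is finite. Iterates are ordered as they are generated, so limits as $i\to\infty$ are uniform in $s$.

The gradient test (2.10), (2.11) of [12] implies (2.2); see (2.24) there. The approximation hypotheses of [12] are the following, where $\varrho(A,A')=\sup_{v\in A}\inf_{u\in A'}|u-v|$.

**Assumption 2.2.** There are radii $r\ge r^\star>0$ with $U^\star\cap S_{r^\star/8}\ne\emptyset$ and $u^{1,0}\in S_{r^\star/4}$. On $S_r$ the functional $J$ is Lipschitz continuous with a constant $\nu>0$, and $|j-j_i|\le\sigma_i$. Moreover,
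$$\varrho(K_i\cap S_r,K\cap S_r)\le\varphi_i,\qquad \varrho(U^\star\cap S_{r^\star},K_i\cap S_r)\le\varphi_i .$$

We prove convergence under a weaker hypothesis, which measures the data error in terms of energy. It involves numbers $\eta_i\ge0$ and a closed convex set $B\subset Y$.

**Assumption 2.3.**

(i) There are $w^\circ\in U^\star\cap B$, $\rho_0>0$ and $C\ge0$ such that $F_i(u)\ge J^\star-C\eta_i$ for all $i$ whenever $|u-w^\circ|\le\rho_0$.

(ii) For every $w\in U^\star\cap B$ there are $C_w\ge0$ and points $w_i\to w$ with
$$F_i(w_i)\le J^\star+C_w\eta_i,\qquad \sum_i p(w_i-w)<\infty .$$

(iii) If $i_k\to\infty$, $v_k\in B$, $v_k\rightharpoonup v$ and $F_{i_k}(v_k)\to J^\star$, then $v\in U^\star$.

**Lemma 2.4.** *If $\sum(\varphi_i+\sigma_i)<\infty$, then Assumption 2.2 implies Assumption 2.3 with $B=S_{r^\star}$ and $\eta_i=\varphi_i+\sigma_i$.*

*Proof.* For $u\in K_i\cap S_r$ let $u'$ be its nearest point in $K\cap S_r$. Then $|u-u'|\le\varphi_i$ and
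$$F_i(u)\ge J(u')-\nu\varphi_i-\sigma_i\ge J^\star-\nu\varphi_i-\sigma_i. \tag{2.4}$$
This gives (i), with any $w^\circ\in U^\star\cap S_{r^\star/8}$ and $\rho_0=r^\star/2$. It also gives (iii), because $K$ is weakly closed and $J$ is weakly lower semicontinuous. For $w\in U^\star\cap S_{r^\star}$, the nearest point $w_i$ in $K_i\cap S_r$ satisfies
$$|w_i-w|\le\varphi_i,\qquad F_i(w_i)\le J^\star+\nu\varphi_i+\sigma_i, \tag{2.5}$$
which proves (ii). □

If the estimates of Assumption 2.2 hold for arbitrarily large $r^\star$, up to factors depending on the radii, the same proof gives Assumption 2.3 with $B=Y$.

### 2.2. The convergence theorem

The next two lemmas concern a fixed level under Assumption 2.1. We drop the index $i$ from the iterates and parameters and put
$$E(z)=\min_u\{F_i(u)+p(u-z)^2\},\qquad \kappa=\delta(\delta-\varepsilon).$$

**Lemma 2.5.** *For every $v$ with $F_i(v)<\infty$ and every step $s$,*
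$$\tfrac12a(\bar u^s-v,\bar u^s-v)+p(\bar u^s-v)^2\le p(u^{s-1}-v)^2+F_i(v)-E(u^{s-1}). \tag{2.6}$$
*If $\varepsilon<\delta$, then*
$$E(u^s)\le E(u^{s-1})-\kappa\qquad(1\le s<s(i)). \tag{2.7}$$
*If, in addition, $F_i$ is bounded below, then $s(i)\le1+(E(u^0)-\inf F_i)/\kappa$.*

*Proof.* The functional $\Psi=F_i+p(\cdot-u^{s-1})^2$ is the sum of a convex functional and the quadratic form $Q(u)=\frac12a(u,u)+p(u)^2$. Hence, for $0<t<1$,
$$\Psi(\bar u^s)\le\Psi\big((1-t)\bar u^s+tv\big)\le(1-t)\Psi(\bar u^s)+t\Psi(v)-t(1-t)Q(\bar u^s-v).$$
Dividing by $t$ and letting $t\to0$ gives (2.6).

For $s<s(i)$ we have $p(\bar u^s-u^{s-1})>\delta-\varepsilon/2>0$. Using $\bar u^s$ as a trial point in $E(u^s)$, we get
$$E(u^s)\le E(u^{s-1})-p(\bar u^s-u^{s-1})^2+p(\bar u^s-u^s)^2\le E(u^{s-1})-(\delta-\tfrac12\varepsilon)^2+\tfrac14\varepsilon^2 .$$
This is (2.7). The last assertion follows from $E\ge\inf F_i$. □

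**Lemma 2.6.** *Let $\varepsilon<\delta$, $\rho>0$, $\gamma\ge0$ and $F_i(v)<\infty$. Suppose that*
$$F_i(u)\ge F_i(v)-\gamma\quad\text{whenever }|u-v|\le\rho,$$
*and that*
$$q:=\frac\mu\rho+\frac{\mu^2}\kappa<1,\qquad\text{where }\mu=\frac\gamma\rho+\varepsilon .$$
*Put $d_s=p(u^s-v)$ and $\bar d_s=|\bar u^s-v|$. Then $s(i)<\infty$, and for $1\le m\le s(i)$,*
$$\max\{d_m,\bar d_m\}^2+\frac\kappa4(m-1)^2\le d_0^2+\frac q{1-q}\max\{\rho,d_0\}^2. \tag{2.8}$$

*Proof.* Convexity along the segment from $v$ to $u$ gives
$$F_i(u)\ge F_i(v)-\gamma\max\{1,|u-v|/\rho\}\qquad(u\in Y). \tag{2.9}$$
Fix a finite $m\le s(i)$ and let $R_m=\max\{\rho,d_0,d_1,\bar d_1,\dots,d_m,\bar d_m\}$. By (2.9),
$$E(u^{m-1})\ge F_i(\bar u^m)\ge F_i(v)-\gamma R_m/\rho .$$
By (2.7), $E(u^{s-1})\ge E(u^{m-1})+(m-s)\kappa$ for $1\le s\le m$. The left side of (2.6) is at least $\bar d_s^{\,2}$, so
$$\bar d_s^{\,2}\le d_{s-1}^2+\gamma R_m/\rho-(m-s)\kappa .$$
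Since $d_s\le\bar d_s+\varepsilon/2$, we also have $\max\{d_s,\bar d_s\}^2\le\bar d_s^{\,2}+\varepsilon R_m$. Summation over $s$ yields
$$\max\{d_m,\bar d_m\}^2\le d_0^2+m\mu R_m-\tfrac12\kappa\,m(m-1).$$
Now $\mu R_m\le\mu R_m^2/\rho$ and $(m-1)\mu R_m\le\mu^2R_m^2/\kappa+\frac14\kappa(m-1)^2$. Therefore
$$\max\{d_m,\bar d_m\}^2+\tfrac14\kappa(m-1)^2\le d_0^2+qR_m^2 .$$
The same inequality holds for all smaller indices, and $R_m$ is nondecreasing in $m$. Hence $R_m^2\le\max\{\rho,d_0\}^2+qR_m^2$, and (2.8) follows. Its right side does not depend on $m$, so $s(i)$ is finite. □

The lemma also applies with any $u^l$, $l<s(i)$, in place of $u^0$, since the rest of the loop is again a loop of the same kind.

**Theorem 2.7.** *Let Assumptions 2.1 and 2.3 hold, and let (1.1) hold with $\omega_i=\eta_i+\varepsilon_i$.*

*(i) There is $i_0$, independent of the run, such that the loop on every level $i\ge i_0$ is finite. The loop on any other level is finite if $\varepsilon_i<\delta_i$ and $F_i$ is bounded below.*

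*(ii) Every complete run is bounded and satisfies $\sum_i\delta_i^2(s(i)-1)^2<\infty$.*

*For a complete run with all $\bar u^{i,s}\in B$ (no restriction if $B=Y$), the following also hold.*

*(iii) The iterates $u^{i,s}$ converge weakly to some $u^\star\in U^\star$, and*
$$F_i(\bar u^{i,s})\to J^\star,\qquad a(u^{i,s}-u^\star,u^{i,s}-u^\star)\to0 .$$

*(iv) The convergence is strong if a Gårding inequality $\|u\|_Y^2\le c\,a(u,u)+\|Tu\|^2$ holds with a compact linear operator $T$ from $Y$ to a Hilbert space. This is the case whenever $\mathcal P$ is compact.*

*(v) Let $\bar u^i=\bar u^{i,s(i)}$, and let $u_i^\star$ be the points assigned to $u^\star$ by Assumption 2.3(ii). Then*
$$|F_i(\bar u^i)-J^\star|+a(\bar u^i-u_i^\star,\bar u^i-u_i^\star)=O(\delta_i).$$
*In case (iv) the left side is $o(\delta_i)$.*

*Proof.* By (1.1), $\omega_i\to0$ and $\omega_i=o(\delta_i)$. In particular $\kappa_i\ge\delta_i^2/2$ for large $i$.

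*Step 1: a global lower bound.* Let $w_i^\circ$ be the points assigned to $w^\circ$. For large $i$ we have $|w_i^\circ-w^\circ|\le\rho_0/2$. Then $F_i(w_i^\circ)\ge J^\star-C\eta_i$, and
$$F_i(u)\ge F_i(w_i^\circ)-(C+C_{w^\circ})\eta_i\quad\text{for }|u-w_i^\circ|\le\rho_0/2 .$$
As in (2.9), convexity gives a constant $C_1$ such that, for large $i$,
$$F_i(u)\ge J^\star-C_1\eta_i(1+|u|)\qquad(u\in Y). \tag{2.10}$$

Fix $w\in U^\star\cap B$. By (2.10) and Assumption 2.3(ii), Lemma 2.6 applies on all sufficiently high levels with $v=w_i$, $\rho=1$ and $\gamma=C_w'\eta_i$, where $C_w'$ does not depend on $i$. The corresponding numbers $q_i$ are summable by (1.1), so we may suppose $q_i\le\frac12$. The choice $w=w^\circ$, together with Lemma 2.5, proves (i).

*Step 2: the starting points of the levels.* Consider a complete run. Put $D_i=p(u^{i,0}-w_i)$ and $\chi_i=p(w_{i+1}-w_i)$, so that $\sum\chi_i<\infty$. For large $i$, (2.8) gives
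$$\max\{1,D_{i+1}\}\le(1+q_i)\max\{1,D_i\}+\chi_i .$$
Thus $\{D_i\}$ is bounded. By (2.8) and (2.2), so are all $\bar u^{i,s}$ and $u^{i,s}$. Using (2.8) once more, we obtain a summable sequence $\tau_i\ge0$ with
$$D_{i+1}^2+\tfrac18\delta_i^2(s(i)-1)^2\le D_i^2+\tau_i$$
for large $i$. This proves (ii) and shows that $D_i$ has a limit $D(w)$.

*Step 3: the inner iterates.* Apply Lemma 2.6 from the points $u^{i,0}$ and $u^{i,s}$. Uniformly in $0\le s\le s(i)$,
$$p(u^{i,s(i)}-w_i)^2-o(1)\le p(u^{i,s}-w_i)^2\le D_i^2+o(1).$$
Both outer expressions tend to $D(w)^2$. Hence $p(u^{i,s}-w_i)$ and $p(\bar u^{i,s}-w_i)$ tend to $D(w)$.

Insert $E(u^{i,s-1})=F_i(\bar u^{i,s})+p(\bar u^{i,s}-u^{i,s-1})^2$ into (2.6) with $v=w_i$. Using (2.10), boundedness and Assumption 2.3(ii), we find
$$|F_i(\bar u^{i,s})-J^\star|+\tfrac12a(\bar u^{i,s}-w_i,\bar u^{i,s}-w_i)\le C_2\eta_i+G_{i,s}, \tag{2.11}$$
where
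$$\begin{aligned}G_{i,s}&=p(u^{i,s-1}-w_i)^2-p(\bar u^{i,s}-w_i)^2-p(\bar u^{i,s}-u^{i,s-1})^2\\&=2\big(\mathcal P(u^{i,s-1}-\bar u^{i,s}),\mathcal P(\bar u^{i,s}-w_i)\big)_H .\end{aligned}$$
The first expression shows that $G_{i,s}\le o(1)$. Consequently $F_i(\bar u^{i,s})\to J^\star$ and $a(\bar u^{i,s}-w,\bar u^{i,s}-w)\to0$. Since $0\le b\le a$, it follows that $|\bar u^{i,s}-w|\to D(w)$.

*Step 4: convergence.* Suppose that all $\bar u^{i,s}$ lie in $B$. By Assumption 2.3(iii), their weak cluster points lie in $U^\star\cap B$. Opial's lemma [18] states that a sequence converges weakly to a point of a nonempty set if its weak cluster points lie in the set and its distance to each point of the set converges. Thus $\bar u^{i,s}\rightharpoonup u^\star\in U^\star\cap B$. Step 3 with $w=u^\star$, together with $\varepsilon_i\to0$, gives (iii).

If $T$ is compact, then $T(u^{i,s}-u^\star)\to0$, and (iv) follows from (iii). For compact $\mathcal P$, Assumption 2.1 allows us to take a multiple of $\mathcal P$ as $T$.

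Finally, let $w=u^\star$ and $s=s(i)$. The second expression for $G_{i,s}$ and (2.3) give
$$G_{i,s(i)}\le(2\delta_i+\varepsilon_i)\,p(\bar u^i-u_i^\star).$$
Since $\omega_i=o(\delta_i)$, assertion (v) follows from (2.11). □

**Corollary 2.8.** *Let Assumptions 2.1 and 2.2 hold, and put $\omega_i=\varphi_i+\sigma_i+\varepsilon_i$.*

*(a) Under (1.1), every complete run with all $\bar u^{i,s}\in S_{r^\star}$ has properties (ii)–(v) of Theorem 2.7.*

*(b) Put $\rho=\frac38r^\star$ and $\mu_i=2(\nu\varphi_i+\sigma_i)/\rho+\varepsilon_i$. If $\varepsilon_i<\delta_i$ for all $i$ and*
$$\sum_{i=1}^\infty\Big(\frac{\mu_i+2\varphi_i}{\rho}+\frac{\mu_i^2}{\delta_i(\delta_i-\varepsilon_i)}\Big)\le\frac12, \tag{2.12}$$
*then (1.1) holds, every run is complete, and $|u^{i,s}|<r^\star$, $|\bar u^{i,s}|<r^\star$ for all $(i,s)$.*

*Proof.* Part (a) follows from Lemma 2.4 and Theorem 2.7.

In (b), condition (1.1) is immediate from $\omega_i\le\mathrm{const}\cdot\mu_i$. Take $w\in U^\star\cap S_{r^\star/8}$ and $w_i$ as in (2.5). As $\varphi_i\le\rho/4$, the ball of radius $\rho$ about $w_i$ lies in $S_r$. By (2.4) and (2.5), Lemma 2.6 applies on every level with $v=w_i$ and $\gamma=2(\nu\varphi_i+\sigma_i)$, and $q_i\le\frac12$. So the run is complete.

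Let $M_i=\max\{\rho,p(u^{i,0}-w)\}$, so that $M_1=\rho$. Since $(1-q_i)^{-1/2}\le1+q_i$, (2.8) gives
$$\max\{p(u^{i,s}-w),|\bar u^{i,s}-w|\}\le(1+q_i)(M_i+\varphi_i)+\varphi_i\le M_i\exp(q_i+2\varphi_i/\rho).$$
By induction and (2.12), $|\bar u^{i,s}-w|\le e^{1/2}\rho$. As $\varepsilon_i\le\rho/2$, all iterates lie within $2\rho$ of $w$, hence in $S_{7r^\star/8}$. □

**Remark 2.9.** Conditions (2.22), (2.23) of [12] imply $\sum\omega_i<\infty$ and $\omega_i\le C\delta_i^2$, and hence (1.1). The convergence assertions of [12, Theorem 2.5] are therefore contained in part (a). We have not matched the numerical constants in (2.12) to those of [12]. A smallness condition is needed only to keep the run complete and inside the ball. If $B=Y$, the $F_i$ are bounded below and $\varepsilon_i<\delta_i$, none is needed.

## 3. Necessity of the condition on the parameters

**Theorem 3.1.** *Let $\varphi_i,\sigma_i,\varepsilon_i\ge0$ and $\delta_i>0$ be arbitrary sequences for which (1.1) fails, with $\omega_i=\varphi_i+\sigma_i+\varepsilon_i$. Then there are data satisfying Assumptions 2.1 and 2.2 with*
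$$Y=H=\mathbb R^5,\quad \mathcal P=I,\quad a=b=0,\quad j,j_i\in C^1,\quad K_i\subset K\subset S_{r^\star/8},$$
*and a complete run that stays in $K$ and does not converge. This run also satisfies the gradient test (2.10), (2.11) of [12].*

*Proof.* We write $u=(x,z,y,t)$ with $y\in\mathbb R^2$. The variables $(y,t)$ will make the levels long, by means of a spiral of the kind familiar from successive projection methods. The variables $(x,z)$ will accumulate the errors.

*Step 1: choice of parameters.* Replace $\varphi_i,\sigma_i,\varepsilon_i$ by $\min\{\varphi_i,\frac12\}$, $\min\{\sigma_i,\frac12\}$, $\min\{\varepsilon_i,\frac12\delta_i\}$. The series (1.1) still diverges: if infinitely many numbers are changed, then infinitely many of its new terms are at least $\frac14$. An example for the smaller errors is also one for the original errors.

There are numbers $L_i\ge0$ with
$$\sum_iL_i^2\le\frac1{64},\qquad \sum_i\omega_i\max\{1,L_i/\delta_i\}=\infty. \tag{3.1}$$
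Indeed, if $\sum\omega_i=\infty$, take $L_i=0$. Otherwise the numbers $l_i=\omega_i/\delta_i$ are not square summable. By the Abel–Dini theorem, a small multiple of $l_i/(1+l_1^2+\dots+l_i^2)$ then has the required properties.

Replacing $L_i$ by $0$ whenever $L_i\le\delta_i$ preserves (3.1), and we do so. Put $c_i=4\delta_i$ if $L_i>0$, and $c_i=0$ otherwise. Then $c_i\le\frac12$. Further, let
$$R_i=\Big(\sum_{k\ge i}L_k^2\Big)^{1/2},\qquad N_i=1+\frac{12}{\delta_i^2},\qquad \theta_i=\frac{2^{-i-1}}{N_i},$$
and for $\tau\ge0$ define
$$\theta(\tau)=\inf_i\{\theta_i+(\tau-R_i)_+\},\qquad \psi(\tau)=2\int_0^\tau\tau'\,\theta(\tau')\,d\tau' .$$
The function $\theta$ is continuous and nondecreasing, with $\theta(R_i)\le\theta_i$ and $\theta\le1$ on $[0,\frac12]$. It is positive for $\tau>0$, because $R_i\to0$. Hence $y\mapsto\psi(\|y\|)$ is a convex $C^1$ function with gradient $2\theta(\|y\|)y$, and it vanishes only at $0$.

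*Step 2: the data.* Take $r=r^\star=16$ and
$$K=\{0\le x\le1,\ \ 0\le z\le\tfrac12,\ \ \|y\|\le\tfrac12,\ \ 0\le t\le\tfrac12\},$$
$$j(u)=\psi(\|y\|),\qquad J(u)=j(u)+2z+2t .$$
Then $K\subset S_2$ and $U^\star=\{(x,0,0,0):0\le x\le1\}$.

For each level we shall select a unit vector $e_i\in\mathbb R^2$ and a *target*, which is $0$ or $1$. Put $X=x$ if the target is $0$ and $X=1-x$ if it is $1$. Define
$$K_i=\{u\in K:\ z\ge\varphi_iX,\ \ t\ge c_i\langle e_i,y\rangle\},\qquad j_i=j+\sigma_iX/17 .$$
Then $|j-j_i|\le\sigma_i$ on $S_{16}$. Each solution $(x,0,0,0)$ is within $\varphi_i$ of the point $(x,\varphi_iX,0,0)\in K_i$. So Assumptions 2.1 and 2.2 hold for every selection and every starting point in $K$.

We start from $x=1$, $z=t=0$ and a vector $y$ of length $R_1$. The point $u^{i,s}$ is obtained from $\bar u^{i,s}$ by replacing $X$ with $(X-\varepsilon_i/2)_+$. It lies in $K_i$ and satisfies (2.2). The gradients of the regularized functional at these two points differ by $2(u^{i,s}-\bar u^{i,s})$. Thus the test of [12] holds too, with the constants $\beta=c=1$, $M=0$ of that paper.

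On $K_i$ we have $0\le F_i\le3$. Moreover, $(\operatorname{diam}K)^2<3$ and $\kappa_i\ge\delta_i^2/2$. Lemma 2.5 therefore gives
$$s(i)\le N_i \tag{3.2}$$
for every selection. The selections can thus be made inductively along the run. Each proximal problem splits into one in $(y,t)$ and one in $(x,z)$. A superscript minus will denote the preceding iterate.

*Step 3: the levels are long.* Write $y=\xi e_i+\zeta e_i'$ in an orthonormal basis $e_i,e_i'$, and suppose that $\xi^-,\zeta^-\ge0$. Up to a constant, the problem in $(y,t)$ is to minimize
$$\psi(\|y\|)+\|y-y^-\|^2+(t+1-t^-)^2 .$$
Since $1-t^-\ge\frac12$, the best $t$ for a given $y$ is $c_i\xi_+$. Disregard for the moment the constraint $\|y\|\le\frac12$. With $\vartheta=\theta(\|y\|)$, the optimality conditions are
$$(1+\vartheta)\xi=\xi^--m,\qquad(1+\vartheta)\zeta=\zeta^-, \tag{3.3}$$
where $m=c_i(c_i\xi+1-t^-)$ if $\xi>0$, $m\in[0,c_i(1-t^-)]$ if $\xi=0$, and $m=0$ if $\xi<0$.

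The last case is incompatible with $\xi^-\ge0$. Hence $0\le\xi\le\xi^-$ and $0\le\zeta\le\zeta^-$, and the disregarded constraint is satisfied. We also obtain
$$\xi\ge\frac{\xi^-}{1+\vartheta}-2c_i,\qquad\text{and}\qquad \xi^--\xi\ge\frac{c_i}2\ \ \text{if }\xi>0. \tag{3.4}$$

Let $\pi_i$ be the product of the factors $(1+\vartheta)^{-1}$ over all steps before level $i$, with $\pi_1=1$. We show by induction that
$$\|y^{i,0}\|=\pi_iR_i,\qquad 1\ge\pi_i\ge\exp\Big(-\sum_{k<i}N_k\theta_k\Big)>\frac12 . \tag{3.5}$$
This holds for $i=1$. Given (3.5), the identity $R_i^2=L_i^2+R_{i+1}^2$ allows us to select the basis so that
$$y^{i,0}=\pi_i(L_ie_i+R_{i+1}e_i').$$
Throughout level $i$ we have $\|y\|\le R_i$, and so $\vartheta\le\theta_i$. With (3.2), this proves the bounds for $\pi_{i+1}$.

The level ends with $\xi=0$. This is clear if $L_i=0$. If $L_i>0$, a step ending with $\xi>0$ has length at least $c_i/2=2\delta_i$ by (3.4), so it is not the last one. By (3.3), the final value of $\zeta$ is $\pi_{i+1}R_{i+1}$. This completes the induction.

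Iterating the first inequality of (3.4) over level $i$ gives $0\ge\pi_{i+1}L_i-2c_is(i)$. Consequently
$$s(i)\ge\max\Big\{1,\frac{L_i}{16\delta_i}\Big\}. \tag{3.6}$$
By (3.1), $\sum s(i)\omega_i=\infty$, whatever the targets are.

*Step 4: the errors accumulate.* The problem in $(x,z)$ is to minimize
$$\sigma_iX/17+(X-X^-)^2+(z+1-z^-)^2\quad\text{over }0\le X\le1,\ \ \varphi_iX\le z\le\tfrac12 .$$
Its solution has $z=\varphi_iX$ and
$$X=\Big(\frac{X^--\sigma_i/34-\varphi_i(1-z^-)}{1+\varphi_i^2}\Big)_+\le\Big(X^--\frac{\sigma_i}{34}-\frac{\varphi_i}2\Big)_+ .$$
After the additional shift by $\varepsilon_i/2$, every step on level $i$ therefore satisfies $X\le(X^--\omega_i/34)_+$.

Begin with target $0$, and change the target whenever a level ends with $X=0$. Since $\sum s(i)\omega_i=\infty$, each target is reached after finitely many levels. Thus $x^{i,0}$ takes each of the values $0$ and $1$ infinitely often. □

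Combining this with Corollary 2.8(a) gives the characterization.

**Corollary 3.2.** *For sequences $\varphi_i,\sigma_i,\varepsilon_i\ge0$ and $\delta_i>0$, the following are equivalent.*

*(i) For all data satisfying Assumptions 2.1 and 2.2, every complete run with all $\bar u^{i,s}\in S_{r^\star}$ converges weakly to a solution.*

*(ii) The same holds for those data with $Y=\mathbb R^5$, $\mathcal P=I$, $K_i\subset K$ and $j,j_i\in C^1$.*

*(iii) Condition (1.1) holds with $\omega_i=\varphi_i+\sigma_i+\varepsilon_i$.*

**Remark 3.3.** Each of the three kinds of error can cause divergence by itself, since the other two may be zero in Theorem 3.1. Tolerances $\delta_i=C\omega_i>0$ never satisfy (1.1), however large $C$ is.

Steps 1–3 of the proof give (3.6) for any $\{L_i\}$ with $\sum L_i^2\le\frac1{64}$, even when $\omega_i\equiv0$. Hence the square summability in Theorem 2.7(ii) cannot be strengthened.

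## 4. Application to elliptic variational inequalities

We consider the two plane elasticity problems of [12, Section 4] on polygonal domains. In both,
$$a(u,v)=\int_\Omega a_{klpm}\varepsilon_{kl}(u)\varepsilon_{pm}(v)\,d\Omega,$$
where $\varepsilon_{kl}(u)$ is the strain tensor and the coefficients are bounded, symmetric and uniformly elliptic. The load $\ell$ is given by square integrable volume and surface forces. Korn's second inequality is a Gårding inequality in which $T$ is a multiple of the compact embedding of $H^1$ into $L_2$.

Let $V_i$ be the spaces of continuous piecewise linear functions on a regular family of triangulations with mesh sizes $h_i$, and let $I_i$ denote nodal interpolation. For $w\in H^2$, the error $e=I_iw-w$ satisfies (see [7])
$$\|e\|_{0}+h_i\|e\|_{1}\le Ch_i^2\|w\|_2 . \tag{4.1}$$
If $w,w'$ are solutions, then $a(w-w',w-w')=0$, since otherwise their midpoint would have a smaller value of $J$. They therefore differ by a rigid motion on each body. So all solutions belong to $H^2$ if one does.

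### 4.1. The two-body contact problem

Two bodies $\Omega',\Omega''$ have a common boundary $\Gamma_c$. The space $V$ consists of the pairs $v=(v',v'')$ of $H^1$ displacements such that $v'$ vanishes on a boundary part of positive length and the normal component of $v''$ vanishes on a segment $\Gamma_0$, possibly empty. With the outer normals $\nu',\nu''$, put $g(v)=-(v'\cdot\nu'+v''\cdot\nu'')$ on $\Gamma_c$. The problem is to minimize $J(v)=\frac12a(v,v)-\ell(v)$ on
$$K=\{v\in V:g(v)\ge0\}.$$
The meshes match on $\Gamma_c$, and corners and changes of boundary condition occur at nodes. We take $V_i\subset V$, $K_i=K\cap V_i$ and $j=j_i=0$.

The operator $\mathcal P$ is one of the following:

- the identity of $V$ (basic variant);
- the $L_2$-orthoprojector onto the rigid motions of $\Omega''$ contained in $V$ (regularization on the kernel);
- the map $v\mapsto v''\in[L_2(\Omega'')]^2$ (weak regularization).

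Assumption 2.1 is obvious in the first case and holds in the other two by [12, Theorem 5.1].

**Theorem 4.1.** *Suppose that there is a solution of class $H^2$ on each body, and put $\eta_i=h_i$. If the coefficients $a_{klpm}$ are Lipschitz continuous on each body, one may put $\eta_i=h_i^2$ instead, assuming in addition $\sum h_i<\infty$ for the basic variant.*

*Let $\varepsilon_i<\delta_i$ for all $i$, and let (1.1) hold with $\omega_i=\eta_i+\varepsilon_i$. Then, for each variant and every starting point, each run is complete and converges in $V$ to a solution $u^\star$. Moreover,*
$$J(\bar u^i)-J^\star+a(\bar u^i-u^\star,\bar u^i-u^\star)=o(\delta_i). \tag{4.2}$$

*Proof.* We verify Assumption 2.3 with $B=V$. Parts (i) and (iii) follow from $K_i\subset K$ and weak lower semicontinuity. Also $F_i\ge J^\star$.

For $w\in U^\star$ take $w_i=I_iw\in K_i$. By (4.1), $p(w_i-w)=O(h_i)$ for the basic variant and $p(w_i-w)=O(h_i^2)$ for the others. Thus $\sum p(w_i-w)<\infty$ in all cases. Since $J$ is Lipschitz continuous on bounded sets, $J(w_i)-J^\star=O(h_i)$.

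For Lipschitz coefficients we show that $J(w_i)-J^\star=O(h_i^2)$, following the edgewise argument of Drouet/Hild [8]. The stresses of $w$ belong to $H^1$. Green's formula and the contact conditions (see [10]) give
$$a(w,v)-\ell(v)=\int_{\Gamma_c}\lambda\,g(v)\,d\Gamma\quad(v\in V),\qquad\lambda\,g(w)=0,$$
where $\lambda$ is the contact pressure. On each side of $\Gamma_c$ we have $\lambda\in H^{1/2}$ and $g:=g(w)\in H^{3/2}$. With $e=w_i-w$,
$$J(w_i)-J^\star=\tfrac12a(e,e)+\int_{\Gamma_c}\lambda\,(I_ig-g)\,d\Gamma .$$
The first term is $O(h_i^2)$.

Let $\Delta\subset\Gamma_c$ be a mesh edge of length $l$, and put
$$[\phi]^2=\int_\Delta\int_\Delta\frac{|\phi(x)-\phi(y)|^2}{|x-y|^2}\,dx\,dy .$$
If $\phi$ vanishes on a subset of $\Delta$ of measure $m>0$, restricting the inner integral to that subset gives
$$\|\phi\|_{L_2(\Delta)}\le l\,m^{-1/2}[\phi].$$
Let $Z=\{x\in\Delta:g(x)>0\}$. Then $\lambda=0$ almost everywhere on $Z$, and the tangential derivative $g'$ vanishes almost everywhere on $\Delta\setminus Z$. If $|Z|=0$, the edge contributes nothing. Two cases remain, with all norms taken on $\Delta$.

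If $|Z|\ge l/2$, then $\|\lambda\|_{L_2}\le\sqrt{2l}\,[\lambda]$. Since $(I_ig)'$ is the mean value of $g'$, we also have
$$\|I_ig-g\|_{L_2}\le l\,\|(I_ig)'-g'\|_{L_2}\le l^{3/2}[g'] .$$

If $0<|Z|<l/2$, then
$$\|\lambda\|_{L_1}\le l^{3/2}|Z|^{-1/2}[\lambda],\qquad \|I_ig-g\|_{L_\infty}\le\|g'\|_{L_1}\le|Z|^{1/2}\sqrt{2l}\,[g'] .$$

In both cases $|\int_\Delta\lambda(I_ig-g)|\le\sqrt2\,l^2[\lambda][g']$. Summing over the edges and using the Cauchy–Schwarz inequality gives the bound $O(h_i^2)$.

Theorem 2.7 now applies. Estimate (4.2) follows from its part (v), because $\|I_iu^\star-u^\star\|_1^2=O(h_i^2)=o(\delta_i)$. □

**Remark 4.2.** For this problem [12] requires $\sum h_i^{1/2}<\infty$ and $\delta_i\ge c\,h_i^{1/2}$. For Lipschitz coefficients and $h_i=2^{-i}$, Theorem 4.1 allows $\varepsilon_i=h_i^2/2$ and $\delta_i=i\,h_i^2$. The $L_2$-error of the strains of $\bar u^i$ is then $o(h_i|\log h_i|^{1/2})$, within a logarithmic factor of the order of interpolation.

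### 4.2. The problem with given friction

Here $K=V=[H^1(\Omega)]^2$, $K_i=V_i$ and $J(v)=\frac12a(v,v)-\ell(v)+j(v)$, with
$$j(v)=\int_{\Gamma_c}\mathcal F\,|v_t|\,d\Gamma,\qquad j_i(v)=\int_{\Gamma_c}\mathcal F\sqrt{|v_t|^2+\tau_i^2}\,d\Gamma .$$
The friction bound $\mathcal F\ge0$ is bounded and measurable, $v_t$ is the tangential displacement, and $\tau_i\ge0$. We use weak regularization, $p=\|\cdot\|_0$, and take $b=a$. Assumption 2.1 follows from Korn's inequality.

**Theorem 4.3.** *Suppose that there is a solution in $[H^2(\Omega)]^2$, that $\varepsilon_i<\delta_i$ for all $i$, and that (1.1) holds with $\omega_i=h_i^{3/2}+\tau_i+\varepsilon_i$. Then, from every starting point, each run is complete, converges in $V$ to a solution $u^\star$, and satisfies (4.2).*

*Proof.* Since $F_i\ge J\ge J^\star$, parts (i) and (iii) of Assumption 2.3 hold with $B=V$. Let $w\in U^\star$ and $e=I_iw-w$. Optimality of $w$ gives
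$$a(w,e)-\ell(e)\le j(w-e)-j(w)\le j(e).$$
Using also $j_i\le j+C\tau_i$, we obtain
$$F_i(I_iw)-J^\star\le\tfrac12a(e,e)+2j(e)+C\tau_i .$$
The trace inequality $\|e\|_{L_2(\partial\Omega)}^2\le C\|e\|_0\|e\|_1$ and (4.1) give $j(e)=O(h_i^{3/2})$. Also $p(e)=O(h_i^2)$. So Assumption 2.3(ii) holds with $\eta_i=h_i^{3/2}+\tau_i$, and we conclude as in Theorem 4.1. □

## 5. Concluding remarks

Condition (1.1) contains neither the radii nor the Lipschitz constant of the problem, and it is unchanged if the error bounds are multiplied by a constant. Only the orders of the errors need to be known in order to satisfy it. Its necessity refers to the whole class described by Assumptions 2.1 and 2.2. An individual problem may admit weaker conditions, and we do not claim that those of Section 4 are necessary.

The inequality $\varepsilon_i<\delta_i$, used for finiteness of a loop, cannot be relaxed to $\varepsilon_i\le\delta_i$. Take $K_1=\mathbb R\times\{0\}$, $F_1(u)=u_1^2$ on $K_1$, $\mathcal P=I$, $b=0$ and $\varepsilon_1=\delta_1$. The points $u^{1,s}=(2^{-s},(-1)^s\delta_1/2)$ satisfy (2.2) and never pass the test (2.3).

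Finally, Theorem 2.7 does not extend to general monotone operators. On $\ell^2(\mathbb C)\times\mathbb R$, regarded as a real Hilbert space, consider the skew-symmetric operator
$$A(y,x)=\big((2\sqrt{-1}\,\alpha_ky_k)_k,\,0\big),\qquad\alpha_k=4k\,2^{-k}.$$
Use the proximal steps $A\bar u+2(\bar u-u^-)=0$, starting from $y_k=1/k$ and $x=0$. Take $\delta_i=2^{-i}$ and $\varepsilon_i=3^{-i}$, so that (1.1) holds, and add $\varepsilon_i/2$ to $x$ in every step.

All loops are finite, because the increments of $y$ tend to zero and $\varepsilon_i/2<\delta_i$. The $n$-th step of the run changes $y_k$ by $k^{-1}\alpha_k(1+\alpha_k^2)^{-n/2}$ in modulus, which exceeds $\delta_k$ for $n\le\alpha_k^{-2}$. Hence, at the end of level $k$,
$$x\ge\tfrac12\,3^{-k}\alpha_k^{-2}\to\infty .$$
The energy decrease (2.7), which relies on the variational structure, is therefore essential to the result.

## References

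[1] *P. Alart and B. Lemaire*: Penalization in non-classical convex programming via variational convergence. Math. Programming 51 (1991), 307–331.

[2] *F. Alvarez, M. Carrasco and K. Pichard*: Convergence of a hybrid projection-proximal point algorithm coupled with approximation methods in convex optimization. Math. Oper. Res. 30 (2005), 966–984.

[3] *H. Attouch, A. Cabot and M.-O. Czarnecki*: Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. Trans. Amer. Math. Soc. 370 (2018), 755–790.

[4] *M. A. Bahraoui and B. Lemaire*: Convergence of diagonally stationary sequences in convex optimization. Set-Valued Anal. 2 (1994), 49–61.

[5] *K. Bredies, E. Chenchene, D. A. Lorenz and E. Naldi*: Degenerate preconditioned proximal point algorithms. SIAM J. Optim. 32 (2022), 2376–2401.

[6] *H. Brézis and P.-L. Lions*: Produits infinis de résolvantes. Israel J. Math. 29 (1978), 329–345.

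[7] *P. G. Ciarlet*: The Finite Element Method for Elliptic Problems. North-Holland, Amsterdam, 1978.

[8] *G. Drouet and P. Hild*: Optimal convergence for discrete variational inequalities modelling Signorini contact in 2D and 3D without additional assumptions on the unknown contact set. SIAM J. Numer. Anal. 53 (2015), 1488–1507.

[9] *O. Güler*: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 29 (1991), 403–419.

[10] *I. Hlaváček, J. Haslinger, J. Nečas and J. Lovíšek*: Solution of Variational Inequalities in Mechanics. Springer, New York, 1988.

[11] *A. Kaplan and R. Tichatschke*: Multi-step prox-regularization methods for solving convex variational problems. Optimization 33 (1995), 287–319.

[12] *A. Kaplan and R. Tichatschke*: Prox-regularization and solution of ill-posed elliptic variational inequalities. Appl. Math. 42 (1997), 111–145.

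[13] *A. Kaplan and R. Tichatschke*: Proximal point approach and approximation of variational inequalities. SIAM J. Control Optim. 39 (2000), 1136–1159.

[14] *A. Kaplan and R. Tichatschke*: Proximal-based regularization methods and successive approximation of variational inequalities in Hilbert spaces. Control Cybernet. 31 (2002), no. 3.

[15] *B. K. Le, B. S. Mordukhovich and M. A. Théra*: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026).

[16] *X. Li, R. T. Rockafellar and D. Sun*: Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519 (2026).

[17] *B. Martinet*: Régularisation d'inéquations variationnelles par approximations successives. RIRO 4 (1970), 154–159.

[18] *Z. Opial*: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73 (1967), 591–597.

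[19] *R. T. Rockafellar*: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14 (1976), 877–898.
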